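# Polynomial-Time Discovery of Causal Additive Models with Unobserved Variables from Pairwise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for causal additive models with unobserved variables (CAM-UV) search over regression sets, rely on faithfulness assumptions, and leave some variable pairs undetermined. We show that all three limitations disappear under smoothed analysis. Suppose that the external effects have smooth densities, and that each causal function is drawn at random from a small Hölder ball with an arbitrary center. Under a local sparsity condition, we give a polynomial-time algorithm that recovers every direct causal relationship and every ancestral relationship among $p$ observed variables. This includes pairs joined by unobserved backdoor paths or unobserved causal paths. For any fixed $\gamma>0$, a sample of size $O(p^\gamma)$ suffices, however many variables are unobserved. The algorithm uses only bivariate statistics. Even for worst-case causal functions, with high probability it reports no arrow from a variable to a non-descendant.

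## 1 Introduction

Observational studies rarely record every relevant variable. A causal discovery method should therefore tolerate unobserved common causes and unobserved intermediate variables, and it should do so with feasible amounts of data and computation.

Maeda and Shimizu (2021) extended causal additive models (Bühlmann et al., 2014) to allow both kinds of unobserved variables. Their method regresses two variables on subsets of the others and tests the residuals for independence. The full search takes $O(p2^pN^2)$ time for $N$ samples. It leaves a pair undetermined whenever an unobserved backdoor path or unobserved causal path joins it. The graph they describe as ideal has an arrow for every directed path without observed intermediate variables, and their method does not aim to recover it.

Pham et al. (2026) resolve some undetermined pairs with the help of other observed variables. They also search over subsets and assume faithfulness. Other results restrict the unobserved part. Ashman et al. (2023) exclude confounding between a variable and its parent. Li et al. (2024) assume jointly Gaussian errors, Agrawal et al. (2023) assume pervasive confounding, and Cai et al. (2019) allow intermediate variables but no confounding. The polynomial-time guarantee of Gao et al. (2020) concerns fully observed models. To our knowledge, no polynomial-time algorithm with a finite-sample guarantee is known for nonparametric CAM-UV. Faithfulness alone does not in general provide such guarantees (Robins et al., 2003).

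We study the problem by smoothed analysis (Spielman and Teng, 2004). Our starting point is that confounding reaches the regression of $x_i$ on $x_j$ only after convolution with the noise density of $x_j$. Fine-scale variation in that regression must therefore come from the causal functions leaving $x_j$. This variation acts like a family of small experiments on the children of $x_j$. If $x_i$ is a child, some combination of the experiments translates its distribution without changing the shape. Our main technical result is that, with high probability, no combination comes close to doing this when $x_i$ is not a child.

Several ingredients have precedents. Contrasting a nonsmooth causal effect with smooth confounding underlies regression discontinuity and kink designs (Lee, 2008; Card et al., 2015). Separation of scales is used against spatial confounding (Paciorek, 2010). Manring and Huang (2026) use the opposite contrast, nonsmooth sources and analytic mixing, in independent component analysis. We also use node splitting (Richardson and Robins, 2013) and an elementary form of paralinearization (Bony, 1981).

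This paper makes three contributions.

- It shows that, for almost all causal functions, the distribution of a pair of variables determines whether one is a direct cause of the other.
- It gives a polynomial-time algorithm with a finite-sample guarantee. The margin that the algorithm needs is proved, not assumed.
- It shows that the algorithm recovers the ideal graph of Maeda and Shimizu when every unobserved intermediate variable has one child. In general it recovers a subgraph with the same ancestral relationships.

The proofs are collected in the Supplementary material.

## 2 Model definition

Let $X$ be the set of $p$ observed variables and $Y$ a finite set of unobserved variables. The variables $v_i\in X\cup Y$ form a directed acyclic graph and satisfy

$$
v_i=m_i+n_i,\qquad m_i=\sum_{k\in\mathrm{pa}(i)}f_k^{(i)}(v_k). \tag{1}
$$

The external effects $n_i$ are independent, with unknown densities $q_i$. Ancestors and descendants are always proper.

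Fix a non-integer smoothness $s>0$, which may be arbitrarily large, and an integer $d\ge1$. A parameter $L$ bounds all other quantities, and our results depend on it polynomially. Increasing $L$ weakens the assumptions, so we take $L\ge64$ and larger than a constant depending on $s$ and $d$.

**Assumption 1.** Every variable has at most $L$ parents. For any observed $x_j$ and $x_i$, at most $d$ children of $x_j$ are equal to $x_i$ or are ancestors of $x_i$. A directed path between observed variables contains at most $d$ consecutive unobserved variables.

The number of unobserved variables is unrestricted. An unobserved common cause may affect all observed variables.

**Assumption 2.** Each $q_i$ has $\lceil s\rceil+2$ continuous derivatives, and $\int e^{|x|/L}|q_i^{(e)}(x)|\,dx\le L$ for $0\le e\le\lceil s\rceil+2$.

Gaussian, logistic and smooth compactly supported densities qualify.

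Fix a compactly supported orthonormal wavelet basis of class $C^{\lceil s\rceil}$. Its scaling function $\varphi$ has integral one, and its wavelet $\psi$ is orthogonal to polynomials of degree at most $\lfloor s\rfloor$. Write each causal function as

$$
f(x)=\sum_{z\in\mathbb Z}\theta_z\varphi(x-z)+\sum_{l\ge0}\sum_{z\in\mathbb Z}\theta_{l,z}\,2^{-ls}\psi(2^lx-z). \tag{2}
$$

The supremum of the absolute values of the coefficients is equivalent to the norm of the bounded Hölder space $C^s(\mathbb R)$ (Meyer, 1992).

**Assumption 3.** (a) All coefficients of all causal functions lie in $[-L,L]$. (b) The coefficients are independent random variables with densities bounded by $L$.

The graph and the $q_i$ are chosen first. The functions are then drawn once, and the data are sampled from the resulting model. Assumptions 1 and 3(a) give $|m_i|\le L^3$.

For example, take arbitrary functions in $C^s(\mathbb R)$ and add an independent $U[-\sigma,\sigma]$ variable to each coefficient. This moves each function by $O(\sigma)$ in $C^s$, and Assumption 3 holds with $L=O(1/\sigma)$ as $\sigma\to0$. The perturbation is a uniform wavelet prior of the kind used in Bayesian nonparametrics (Giné and Nickl, 2011).

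## 3 Identifiability

We first define the graph to be recovered.

**Definition 1.** The *marginal graph* has an edge $x_j\Rightarrow x_i$ if some directed path from $x_j$ to $x_i$ has no observed intermediate variable.

This is the ideal graph of Maeda and Shimizu (2021, Figure 1(b)).

**Definition 2.** An edge $x_j\Rightarrow x_i$ is *exposed* if $x_j$ has a child $v_c$ of one of two kinds:

- $v_c=x_i$;
- $v_c$ is an unobserved ancestor of $x_i$, and no directed path from $v_c$ to $x_i$ contains another observed variable.

Every direct causal relationship is exposed. If each unobserved descendant of an observed variable has one child, all edges are exposed.

Fix an ordered pair $(x_j,x_i)$ of distinct observed variables. Delete all variables except these two and their ancestors, which leaves the law of the remaining variables unchanged. Let $\mathcal C$ index the remaining children of $x_j$, so that $|\mathcal C|\le d$.

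For $u\in\mathbb R^{\mathcal C}$, let $m_k^u$ be $m_k$ with the term $f_j^{(k)}(x_j)$, if present, replaced by $u_k$. On the variables other than $x_j$, define the measure

$$
\mu_{t,u}(dv)=q_j(t-m_j)\prod_{k\ne j}q_k(v_k-m_k^u)\,dv. \tag{3}
$$

At $u(t)=(f_j^{(c)}(t))_{c\in\mathcal C}$, this is the joint density of the model evaluated at $x_j=t$. We write $\mu(F)$ for $\int F\,d\mu$.

Fix an integer $R>d$. For $k\neq j$, with $r$ ranging over $1,\dots,2R$, put

$$
K_k(t,u)=\big(\mu_{t,u}(v_k^r)\big)_r,\qquad
H_k=\partial_uK_k(t,u(t)),\qquad
b=\big(r\,\mu_{t,u(t)}(v_i^{r-1})\big)_r .
$$

The vector $H_ka$ is the response of the moments of $v_k$ to shifting the children of $x_j$ in direction $a$. The vector $b$ is the response of the moments of $x_i$ to a pure translation. Its first coordinate $b_1$ is the density of $x_j$ at $t$. We call $t$ *good* if $b_1\ge L^{-4}$.

These quantities are linked to observable ones. Choose a scale $h=2^{-l}$ and $S$ positions $z=\lfloor t/h\rfloor+1,\dots,\lfloor t/h\rfloor+S$. For observed $x_k$, define

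$$
(D_k)_{r,z}=h^{-s-1}E\big[x_k^r\,\psi(x_j/h-z)\big],\qquad
b^h_r=r\,h^{-1}E\big[x_i^{r-1}\varphi((x_j-t)/h)\big]. \tag{4}
$$

The expectations in (4) are taken with the causal functions held fixed. Let $A$ be the $|\mathcal C|\times S$ matrix whose $(c,z)$ entry is the coefficient $\theta_{l,z}$ of $f_j^{(c)}$.

Below, $\|\cdot\|$ is the maximum norm, $e_c$ is a coordinate vector, and $\tau=\min(s,\lceil s\rceil-s)$. Constants $C$ depend only on $s,d,R$ and the wavelet basis, and may change from line to line. Assumptions 1–3 are in force.

Lemma 1 shows that confounding drops out at fine scales. Lemma 2 shows that each child can be shifted separately. Lemma 3 supplies the margins that distinguish the possible graphs.

**Lemma 1.** *Every entry of $D_k-H_kA$ and of $b^h-b$ has absolute value at most $L^CSh^\tau$. Moreover, $H_ke_c=0$ unless $v_c$ is $v_k$ or an ancestor of $v_k$. If $x_j$ is a parent of $x_i$, then $H_ie_i=b$. These statements do not require Assumption 3(b).*

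**Example 1.** Let $x_1\to x_2$ and $x_1\leftarrow y\to x_2$, a pair that the method of Maeda and Shimizu leaves undetermined. For $(j,i)=(1,2)$, the columns of $D_2$ are nearly random multiples of $b$. For $(j,i)=(2,1)$, the set $\mathcal C$ is empty and $D_1$ is nearly zero.

Let $\mathcal B=\{\lambda\in\mathbb R^S:\|\lambda\|_1\le8L\}$. Note that $\|A\lambda\|\le L^3$ on $\mathcal B$.

**Lemma 2.** *Fix $t$ and $h$. With probability at least $1-L^C2^{-S}$, for every $c\in\mathcal C$ there is $\lambda\in\mathcal B$ with $A\lambda=e_c$.*

**Lemma 3.** *There is a constant $C$ with the following property. Fix $t$ and $0<\kappa\le L^{-C}$. With probability at least $1-L^C\kappa^{R-d}$, either $t$ is not good or all of the following hold.*

*(a) If $x_j$ is not a parent of $x_i$, then $\|H_ia-b\|>\kappa$ for all $\|a\|\le L^3$.*

*(b) If a directed path from $x_j$ to $x_i$ starts with $x_j\to v_c$ and has no observed intermediate variable, then $\|H_ie_c\|>\kappa$.*

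*(c) If $x_j$ is an ancestor of $x_i$ but $x_j\not\Rightarrow x_i$, then $\kappa\|a\|\le\max_k\|H_ka\|$ for all $a$. The maximum is over the observed $x_k$ that are descendants of $x_j$ and ancestors of $x_i$.*

**Example 2.** Let $x_1\to y\to x_2$. The first two coordinates of $H_2a=b$ say that a shift of $y$ moves the conditional mean of $x_2$ but, to first order, not its conditional variance. For a random function on the edge $y\to x_2$, this is unlikely. Shifts of several parallel intermediate variables can be combined to preserve the variance, so more moments are needed as $d$ grows.

## 4 Model estimation

Let $T=L^{-5}\mathbb Z\cap[-L^4,L^4]$. Hats denote the sample-mean versions of (4).

**Algorithm 1.** The inputs are $N$ independent samples and the parameters $s,L,R,S,h,\kappa$.

1. **Statistics.** For each $j$, choose $t\in T$ maximizing $\hat b_1$, which does not depend on $i$. At this $t$, compute $\hat D_i$ and $\hat b$ for every $i\ne j$.
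2. **Direct causes.** Report $x_j\to x_i$ if $\min_{\lambda\in\mathcal B}\|\hat D_i\lambda-\hat b\|\le\kappa/2$.
3. **Ancestors.** Mark $(j,i)$ if $\max_{\lambda\in\mathcal B}\|\hat D_i\lambda\|\ge\kappa/2$. Report the transitive closure $\prec$ of the marked pairs.
4. **Marginal graph.** Report $x_j\Rightarrow x_i$ if some $\lambda\in\mathcal B$ satisfies $\|\hat D_i\lambda\|\ge\kappa/2$ and $\|\hat D_k\lambda\|\le\kappa^3$ for all $k\notin\{i,j\}$ with $x_j\prec x_k\prec x_i$.

Step 2 looks for a combination of shifts that translates $x_i$. Step 4 looks for one that changes $x_i$ but no observed variable between $x_j$ and $x_i$.

**Theorem 1.** *For every $s$, $d$ and $\gamma>0$ there is a constant $C$ with the following property. Let $\eta\in(0,1)$ and*

$$
N\ge L^C(p/\eta)^\gamma .
$$

*Choose the parameters as in Section A.4, using only $s,d,\gamma,L,p,\eta$. Under Assumptions 1–3, with probability at least $1-\eta$ over the causal functions and the sample:*

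1. *Step 2 reports exactly the direct causal relationships between observed variables.*
2. *Step 3 reports exactly the ancestral relationships between observed variables.*
3. *Step 4 reports only edges of the marginal graph, and it reports every exposed edge.*

*Without Assumption 3(b), the following holds for every fixed choice of causal functions. With probability at least $1-\eta$ over the sample, every reported relation points from a variable to one of its descendants.*

The algorithm takes $O(p^2N)$ operations to compute the statistics and then solves $O(p^2)$ linear programs. Section B gives the details.

For identifiability alone, the restrictions on the graph can be dropped.

**Corollary 1.** *For each $s$ there is a single rule, using only the bivariate distributions of the observed variables, whose output almost surely satisfies statements 1–3 of Theorem 1. This holds for every finite graph, provided that Assumptions 2 and 3 hold for some $L$. The decision on $x_j\to x_i$ uses only the distribution of $(x_j,x_i)$.*

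## 5 Conclusions

In smoothed CAM-UV, neither unobserved backdoor paths nor unobserved causal paths prevent efficient recovery of the direct causes. A bivariate test replaces the search over regression sets, and its margin follows from the randomness of the causal functions.

The result has limits. The causal functions must have a common known smoothness, lower than that of the noise densities. For a particular analytic choice of functions, only the worst-case part of Theorem 1 applies. Step 4 may miss edges that are not exposed. The method does not estimate the causal functions or report which pairs are confounded. Finally, the exponent $C$ is large and we report no experiments, so practical performance remains to be studied.

# Supplementary material

## A Proofs

We begin with two auxiliary lemmas. Keep the pair $(x_j,x_i)$ and the reduced graph of Section 3. For fixed $t$ and $\|a\|\le L^3$, write

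$$
\mu=\mu_{t,u(t)},\qquad \nu_a=\sum_{c\in\mathcal C}a_c\,\partial_{u_c}\mu_{t,u}\big|_{u=u(t)} .
$$

Then $H_ka=(\nu_a(v_k^r))_r$. Set $a_k=0$ for $k\notin\mathcal C$. Let $g_k$ be the density of the $v_k$-marginal of the signed measure $\nu_a$, and let $G_k=\min(1,\|g_k\|_\infty)$.

**Lemma A.** *The following hold without Assumption 3(b). Constants may also depend on the integer $r\ge0$.*

*(i) For $\|u\|\le L^3$, every derivative $\partial$ in $(t,u)$ of order at most $\lceil s\rceil+1$ satisfies $\int|v_k|^r\,d|\partial\mu_{t,u}|\le L^C$.*

*(ii) $\nu_a(1)=0$. If $v_k$ is not a descendant of $x_j$, then $g_k=0$. Otherwise $g_k$ is $L^C$-Lipschitz and, for $r\geq1$,*

$$
\nu_a(v_k^r)=\nu_a\big(Q_r(m_k^u)\big)+a_k\,r\,\mu\big(Q_{r-1}(m_k^u)\big), \tag{5}
$$

*where $Q_r(x)=E(x+n_k)^r$ and $u=u(t)$.*

*(iii) $\big(\int|x|^r|g_k(x)|\,dx\big)^2\le L^C\|g_k\|_\infty$.*

**Proof.** (i) In (3), $t$ and $u$ appear only as translations of noise densities. Differentiation therefore replaces some factors by their derivatives and never acts on a causal function. Bound the factor for $j$ using $\|q_j^{(e)}\|_\infty\le\|q_j^{(e+1)}\|_1\le L$.

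Next change variables to $n_k=v_k-m_k^u$. This triangular map preserves Lebesgue measure, and $|v_k|\le|n_k|+2L^3$. The resulting integral factorizes. At most $d+1$ factors differ from one, and each is at most $L^C$ by Assumption 2.

(ii) The measure $\mu_{t,u}$ is the law of the system $v_k=m_k^u+n_k$, $k\ne j$, weighted by $q_j(t-m_j)$. The weight involves only ancestors of $x_j$. Hence neither the total mass nor the marginal of a non-descendant depends on $u$.

For a descendant $v_k$, the noise $n_k$ is independent of the weight and of the parents of $v_k$ jointly. Its marginal density is therefore $\int q_k(x-m_k^u)\,d\mu_{t,u}$, and $\mu_{t,u}(v_k^r)=\mu_{t,u}(Q_r(m_k^u))$. Differentiating these formulas gives (5) and

$$
g_k(x)=\int q_k(x-m_k^u)\,d\nu_a-a_k\int q_k'(x-m_k^u)\,d\mu .
$$

The Lipschitz bound follows from (i) and $\|q_k'\|_\infty,\|q_k''\|_\infty\le L$.

(iii) For every $M>0$,

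$$
\int|x|^r|g_k|\le2M^{r+1}\|g_k\|_\infty+M^{-r-1}\int|x|^{2r+1}|g_k| .
$$

Optimize over $M$ and apply (i). ∎

The next lemma is the main estimate. If the distribution of a parent changes, the distribution of its child is very unlikely to stay fixed or to be merely translated.

**Lemma B.** *Let $v_k$ be a descendant of $x_j$, and let $v_{k'}\ne x_j$ be a parent of $v_k$. Fix $a$ and $\alpha\in\{0,1\}$, and put*

$$
Z_r=\nu_a(v_k^r)-\alpha\,r\,\mu(v_k^{r-1}).
$$

*Condition on all causal functions except $f=f_{k'}^{(k)}$. Then $G_{k'}$ is determined. For every integer $R'\ge1$ and every $\varepsilon>0$,*

$$
\Pr\Big(\max_{1\le r\le2R'}|Z_r|\le\varepsilon\Big)\le(L/G_{k'})^{C}\varepsilon^{R'},
$$

*where $C$ may depend on $R'$.*

**Proof.** In the system defining (3), the function $f$ affects only $v_k$ and its descendants. It affects neither the weight $q_j(t-m_j)$ nor $u(t)$. The marginals of $\mu$ and $\nu_a$ on the parents of $v_k$ are therefore fixed by the conditioning. Write $G=G_{k'}$. We may assume $G>0$.

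By Lemma A(ii), there is an interval $I$ of length at least $G/L^C$ on which $g_{k'}$ has constant sign and $|g_{k'}|\ge G/2$. Put $J=2R'(R'+1)$. Let $l\ge0$ be the first level at which $I$ contains $J$ pairwise disjoint wavelet supports. Then $2^{-l}\ge G/L^C$.

Condition further on all coefficients of $f$ except these $J$. Their joint density is at most $(2L^2)^J$ times the uniform density on $[-L,L]^J$. It is thus enough to treat the uniform case. We can then write

$$
m_k^u=m^\circ+\sum_z\xi_z\,w_z(v_{k'}),\qquad w_z(x)=L2^{-ls}\psi(2^lx-z).
$$

Here the $J$ variables $\xi_z$ are independent and uniform on $[-1,1]$, and $m^\circ$ is a fixed function of the parents with $|m^\circ|\le L^C$.

The supports of the $w_z$ are disjoint, so no products of different $\xi_z$ occur. Equation (5) gives

$$
Z_r=\text{const}+\sum_zP_{r,z}(\xi_z),
$$

where $P_{r,z}$ is a polynomial of degree at most $r$ with coefficients bounded by $L^C$. Since $Q_r$ is monic and the terms involving $\mu$ have degree below $r$, the coefficient of $\xi^r$ is $\int w_z^r\,g_{k'}$. For even $r$ the integrand has constant sign, so

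$$
\Big|\int w_z^r\,g_{k'}\Big|\ge\frac G2\,L^r\,2^{-l(sr+1)}\int\psi^r\ge(G/L)^C .
$$

For $\omega\in\mathbb R^{R'}$, consider the polynomial $\sum_{e=1}^{R'}\omega_eP_{2e,z}$. Its coefficients of $\xi^2,\xi^4,\dots,\xi^{2R'}$ are a triangular linear function of $\omega$. By the preceding bounds, the inverse map has norm at most $B=(L/G)^C$. Hence some nonconstant coefficient has absolute value at least $\|\omega\|/B$.

We use van der Corput's estimate in the following form (Stein and Wainger, 2001, Proposition 2.1). If a real polynomial $P$ of degree at most $D$ has a nonconstant coefficient of absolute value $\beta>0$, then $|\int_{-1}^1e^{\mathrm iP(\xi)}d\xi|\le C_D\beta^{-1/D}$.

By independence, the characteristic function of $(Z_2,Z_4,\dots,Z_{2R'})$ has modulus at most

$$
\min\big(1,\;C(\|\omega\|/B)^{-J/(2R')}\big)=\min\big(1,\;C(\|\omega\|/B)^{-R'-1}\big).
$$

Its integral over $\mathbb R^{R'}$ is at most $CB^{R'}$. By Fourier inversion, the vector has a density bounded by $CB^{R'}$. Integrating over $[-\varepsilon,\varepsilon]^{R'}$ proves the lemma. ∎

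### A.1 Proof of Lemma 1

By (3), the $z$-th column of $D_k$ is

$$
h^{-s-1}\int K_k(x,u(x))\,\psi(x/h-z)\,dx .
$$

By orthonormality in (2), the $z$-th column of $A$ is the same integral with $u(x)$ in place of $K_k(x,u(x))$.

Let $P$ be the Taylor polynomial of $u$ at $zh$ of degree $\lfloor s\rfloor$. On the support of the integrand, $\|u(x)-P(x)\|\le L^Ch^s$ and $|x-t|\le CSh$. Lemma A(i) bounds the second derivatives of $K_k$, so

$$
K_k(x,u(x))=K_k(x,P(x))+\partial_uK_k(x,P(x))\,(u(x)-P(x))+O(L^Ch^{2s}).
$$

The function $x\mapsto K_k(x,P(x))$ has derivatives up to order $\lceil s\rceil$ bounded by $L^C$. It therefore equals a polynomial of degree $\lfloor s\rfloor$ plus $O(L^Ch^{\lceil s\rceil})$. Since $u$ is Hölder of order $\min(s,1)$, we also have $\partial_uK_k(x,P(x))=H_k+O(L^CSh^\tau)$. Consequently,

$$
K_k(x,u(x))=H_ku(x)+(\text{polynomial of degree}\le\lfloor s\rfloor)+O(L^CSh^{s+\tau}).
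$$

The wavelet annihilates the polynomial, which gives the bound on $D_k-H_kA$.

Each function $x\mapsto\mu_{x,u(x)}(v_i^{r-1})$ is Hölder of order $\min(s,1)$ with constant $L^C$. Together with $\int\varphi=1$, this gives the bound on $b^h-b$.

Finally, changing $u_c$ affects only $v_c$ and its descendants, and it translates $v_c$. This proves the two identities. ∎

### A.2 Proof of Lemma 2

Let $A_z$ be the columns of $A$. They are independent. For fixed $w$ with $\|w\|=1$, the variable $w\cdot A_z$ has density at most $L$. Hence

$$
\Pr\Big(\max_z|w\cdot A_z|\le\frac1{4L}\Big)\le2^{-S}.
$$

Take a net of the sphere $\|w\|=1$ with mesh $1/(8dL^2)$ and at most $L^C$ points. Outside an event of probability $L^C2^{-S}$, we obtain $\max_z|w\cdot A_z|\ge\|w\|/(8L)$ for all $w$.

The support function of the compact convex set $A\mathcal B$ is $8L\max_z|w\cdot A_z|$. It is thus at least $w\cdot e_c$ for every $w$, which implies $e_c\in A\mathcal B$. ∎

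### A.3 Proof of Lemma 3

**Part (a).** If $x_j$ is not an ancestor of $x_i$, then $H_ia=0$ and $\|b\|\ge L^{-4}>\kappa$ at a good $t$.

Suppose that $x_j$ is an ancestor but not a parent, and fix $a$. By (5) and $\nu_a(1)=0$,

$$
(H_ia-b)_1=\sum_{k\in\mathrm{pa}(i)}\int f_k^{(i)}g_k-b_1 .
$$

Assume that $t$ is good and $\|H_ia-b\|\le2\kappa\le L^{-4}/2$. Then some parent has $\|g_k\|_1\ge L^{-C}$, and hence $G_k\ge L^{-C}$ by Lemma A(iii). Apply Lemma B with $\alpha=1$ to each of the at most $L$ parents, on the event that this parent has $G_k\ge L^{-C}$. This gives

$$
\Pr\big(t\text{ good},\ \|H_ia-b\|\le2\kappa\big)\le L^C\kappa^R .
$$

The entries of $H_i$ are at most $L^C$. There is therefore a fixed net of $\{\|a\|\le L^3\}$, with at most $L^C\kappa^{-d}$ points, that approximates every $H_ia$ within $\kappa$. A union bound proves (a).

**A propagation estimate.** Consider the matrix $(\nu_{e_{c'}}(v_c))_{c,c'\in\mathcal C}$. It is triangular in a causal order, its diagonal entries equal $b_1$, and its entries are at most $L^C$. Hence there is $\rho=L^{-C}\le L^{-4}$ such that, at good $t$,

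$$
\max_{c\in\mathcal C}|\nu_a(v_c)|\ge\rho\|a\|\quad\text{for all }a. \tag{6}
$$

Fix $c\in\mathcal C$ and a directed path $c=k_0\to k_1\to\dots\to k_\ell=k$ with $\ell\le d$. We claim that, outside an event of probability $L^C\kappa^{R-d}$,

$$
\|a\|\le1\ \text{ and }\ |\nu_a(v_c)|\ge\rho\quad\Longrightarrow\quad\|H_ka\|>\kappa. \tag{7}
$$

We may assume $\kappa\le\rho/2$, so the case $\ell=0$ is immediate. For $\ell\geq1$, fix $a$ and let $\mathcal E=\{|\nu_a(v_c)|\ge\rho/2\}$. We show by induction on $e$ that

$$
E\big[1_{\mathcal E}\,G_{k_e}^{-\beta}\big]\le L^{C(\beta)}\quad\text{for every }\beta>0, \tag{8}
$$

where the expectation is over the causal functions. For $e=0$, Lemma A(iii) gives $G_c\ge L^{-C}$ on $\mathcal E$.

Assume (8) for some $e<\ell$. The event $\mathcal E$ does not depend on the function on the edge $k_e\to k_{e+1}$. Lemma B with $\alpha=0$, followed by (8), gives for every $R'$ and $\varepsilon$

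$$
\Pr\Big(\mathcal E,\ \max_{r\le2R'}|\nu_a(v_{k_{e+1}}^r)|\le\varepsilon\Big)\le L^{C(R')}\varepsilon^{R'}. \tag{9}
$$

If $G_{k_{e+1}}\le\delta<1$, Lemma A(iii) bounds all these moments by $L^{C(R')}\delta^{1/2}$. Thus

$$
\Pr(\mathcal E,\ G_{k_{e+1}}\le\delta)\le L^{C(R')}\delta^{R'/2}.
$$

Taking $R'>2\beta$ and integrating this tail bound proves (8) for $e+1$.

At the last edge, use (9) with $R'=R$ and $\varepsilon=2\kappa$. Take a net of $\{\|a\|\le1\}$ with at most $L^C\kappa^{-d}$ points that approximates both $H_ka$ and $\nu_a(v_c)$ within $\kappa$. A violation of (7) yields a net point at which the event in (9) occurs. The claim follows by a union bound.

**Part (b).** By Assumption 1, the part of the path from $v_c$ to $x_i$ has length at most $d$. Apply (7) with $a=e_c$, for which $\nu_a(v_c)=b_1\ge\rho$.

**Part (c).** For each $c\in\mathcal C$, choose a directed path from $v_c$ to $x_i$. Let $x_{k(c)}$ be its first observed variable, possibly $v_c$ itself. This variable is not $x_i$, because $x_j\not\Rightarrow x_i$, and it is reached within $d$ steps. Given $a\ne0$, choose $c$ by (6). Applying (7) to $a/\|a\|$ gives $\|H_{k(c)}a\|>\kappa\|a\|$.

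Parts (b) and (c) use (7) for at most $d$ paths, so the total failure probability is at most $L^C\kappa^{R-d}$. ∎

### A.4 Proof of Theorem 1

**Parameters.** Put $c_s=7+6(s+1)/\tau$, $R=d+\lceil4c_s/\gamma\rceil$ and $M=p^2/\eta$. For a sufficiently large constant $C_1$, let

$$
\kappa=L^{-C_1}M^{-1/(R-d)},\qquad S=\lceil C_1\log(LM)\rceil .
$$

By a union bound, the conclusions of Lemmas 2 and 3 hold for all pairs and all $t\in T$ with probability at least $1-\eta/2$. Let $h$ be the largest power of $1/2$ for which the bound in Lemma 1 is at most $\kappa^3/(16L)$.

**Sampling error.** Condition on the causal functions. Over all pairs and all $t\in T$, there are at most $L^Cp^2S$ statistics of the form (4). Each is a mean of $N$ independent variables whose $2R$-th moment norm is at most $L^Ch^{-s-1}$. By the Marcinkiewicz–Zygmund inequality, the same norm of each error is at most $L^Ch^{-s-1}N^{-1/2}$.

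By Markov's inequality, with probability at least $1-\eta/2$ all errors are at most

$$
L^C(MS)^{1/(2R)}h^{-s-1}N^{-1/2}.
$$

This is at most $\kappa^3/(16L)$ once $N\ge L^CS^CM^{c_s/(R-d)}$. We have $M^{c_s/(R-d)}\le(p/\eta)^{\gamma/2}$, and $S^C\le L^{C'}(p/\eta)^{\gamma/2}$ for a constant $C'$. The stated sample size therefore suffices. Together with Lemma 1, we obtain

$$
\|\hat D_k\lambda-H_kA\lambda\|\le\kappa^3\quad(\lambda\in\mathcal B),\qquad\|\hat b-b\|\le\kappa^3. \tag{10}
$$

**Step 1.** Since $E|x_j|\le2L^3$, the interval $[-4L^3,4L^3]$ has probability at least $1/2$. The density of $x_j$ is thus at least $1/(16L^3)\ge4L^{-4}$ somewhere in it. The density is $L$-Lipschitz, so it is at least $3L^{-4}$ at some point of $T$. By (10), the chosen $t$ is good.

**Step 2.** If $x_j$ is a parent of $x_i$, Lemma 2 gives $\lambda\in\mathcal B$ with $A\lambda=e_i$. Lemma 1 and (10) give $\|\hat D_i\lambda-\hat b\|\le2\kappa^3\le\kappa/2$.

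Otherwise, Lemma 3(a) and (10) give $\|\hat D_i\lambda-\hat b\|>\kappa-2\kappa^3\ge\kappa/2$ for all $\lambda\in\mathcal B$.

**Step 3.** If $x_j$ is not an ancestor of $x_i$, then $\mathcal C$ is empty and $\|\hat D_i\lambda\|\le\kappa^3$ on $\mathcal B$. The pair is not marked.

If $x_j\Rightarrow x_i$, Lemmas 2 and 3(b) give $\lambda\in\mathcal B$ with $\|\hat D_i\lambda\|\ge\kappa-\kappa^3$. The pair is marked. The transitive closure of the marginal graph is the ancestral relation on $X$, so $\prec$ is correct.

**Step 4.** Let $x_j\Rightarrow x_i$ be exposed through the child $v_c$, and choose $\lambda\in\mathcal B$ with $A\lambda=e_c$. By Definition 2, no $x_k$ with $x_j\prec x_k\prec x_i$ is $v_c$ or a descendant of $v_c$. Hence $H_ke_c=0$ and $\|\hat D_k\lambda\|\le\kappa^3$ for all such $k$. Lemma 3(b) gives $\|\hat D_i\lambda\|\ge\kappa/2$, so the edge is reported.

Now let $x_j\not\Rightarrow x_i$. If $x_j$ is not an ancestor of $x_i$, the bound from Step 3 excludes the edge. Otherwise, suppose that $\lambda\in\mathcal B$ satisfies $\|\hat D_k\lambda\|\le\kappa^3$ for all $k$ with $x_j\prec x_k\prec x_i$. Then $\|H_kA\lambda\|\le2\kappa^3$ for these $k$, and Lemma 3(c) gives $\|A\lambda\|\le2\kappa^2$. For large $C_1$,

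$$
\|\hat D_i\lambda\|\le L^C\kappa^2+\kappa^3<\kappa/2 ,
$$

so the edge is not reported.

**Worst-case functions.** Neither (10) nor Step 1 uses Assumption 3(b). If $x_j$ is not an ancestor of $x_i$, they give $\|\hat D_i\lambda\|\le\kappa^3$ and $\|\hat D_i\lambda-\hat b\|\ge L^{-4}-2\kappa^3>\kappa/2$ on $\mathcal B$. The pair is neither marked nor reported in Steps 2 and 4. The transitive closure adds only ancestral pairs. ∎

### A.5 Proof of Corollary 1

For $e=1,2,\dots$, run Algorithm 1 with exact expectations and with $d=e$, $\gamma=1$, $\eta=2^{-e}$ and an admissible $L\ge e$. Any model in the corollary satisfies Assumptions 1–3 for all large $e$. By Section A.4, run $e$ then fails with probability at most $2^{-e}$. By the Borel–Cantelli lemma, almost surely only finitely many runs fail. The rule reports the relations that appear in all sufficiently late runs. ∎

## B Time complexity

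Treat $s$, $d$ and $\gamma$ as constants. Each sample value of $x_j$ lies in the support of $O(1)$ of the windows and wavelets in (4), and $|T|,S\le N$. Step 1 therefore takes $O(p^2N)$ arithmetic operations and wavelet evaluations.

Step 2 solves one linear program per ordered pair. Each has $O(S)$ variables and constraints, where $S=O(\log(Lp/\eta))$.

In Step 3, the maximum equals $8L$ times the largest absolute entry of $\hat D_i$. The transitive closure takes $O(p^3)$ operations.

In Step 4, the constraints indexed by $k$ and the condition $\lambda\in\mathcal B$ define a symmetric polytope. It suffices to maximize each of the $2R$ coordinates of $\hat D_i\lambda$ over it. This requires $O(p^2)$ linear programs, each with $O(S)$ variables and $O(p+S)$ constraints.

At the sample size of Theorem 1, the total time is polynomial in $p$, $L$ and $1/\eta$. The exponent of $p$ does not depend on $d$, on $s$, or on the number of unobserved variables.
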